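\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{condition}[theorem]{Condition}
\newtheorem{algorithm}{Algorithm}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cR}{\mathcal R}
\newcommand{\cP}{\mathcal P}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Poi}{\mathrm{Poi}}
\newcommand{\Ent}{\mathsf H}
\newcommand{\MI}{\mathsf I}

\title{What is an unpaired unit worth?\\ Minimax rates for learning covariate importance\\ in semi-supervised matching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Semi-supervised matching learns which covariates matter from a few units paired by experts and a pool of units that nobody has paired. We determine the value of the pool up to logarithmic factors. Pairs are independent draws from an unknown distribution under which partners lie within a caliper of population mass $\sigma$ on an unknown linear index of $p$ covariates. The pool holds both members of each of $n$ pairs, with the links erased. If the two arms' index distributions are within Kolmogorov distance $\kappa$, the pool is worth
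\[
m=\min\{n,\ 1/\sigma,\ 1/(n\kappa^2)\}
\]
expert pairs. More precisely, with $\ell$ expert pairs and $p\gtrsim\log n$, the minimax mean rank distance between partners is $\min\{1,\sigma+p/(\ell+m)\}$, up to logarithmic factors.

Thus a sufficiently tight matching rule can be learned with no expert pairs and no model for the covariates. However, unless the arms are exactly balanced, the worst-case value of the pool eventually decreases to zero as the pool grows. The upper bound rests on a distribution-free inequality showing that unusually good balance between two unpaired lists certifies that the unseen partners are close. The certificate is computable in polynomial time for given weights; our estimator minimizes it by a search that is exponential in $p$.
\end{abstract}

\noindent\textbf{Keywords:} Matching; Semi-supervised; Model-free; Broken sample; Covariate balance; Minimax rate.

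\section{Introduction}

Matched comparisons are a standard way to evaluate policies that cannot be randomized. Their credibility depends on pairing units that agree on the right covariates, and subject-matter experts often know which covariates these are. Expert pairing is slow, however. A typical study has a short list of expert pairs and a much longer list of units that have not been reviewed.

\citet{ZSH} proposed learning from both lists. Their Priority-Aware one-to-one Matching Algorithm (PAMA) fits a vector $\beta$ of covariate weights to the expert pairs, imputes further pairs among the unreviewed units, and refits. They prove a consistency result for the initial fit. They study matching accuracy and the benefit of the unpaired units empirically, and suggest calibrating the number of unpaired units to include. The basic question is left open: without a model for the covariates, how many expert pairs can a pool of unpaired units replace?

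To answer it, we consider independent pairs whose members lie within a caliper of population mass $\sigma$ on some index $\beta^Tx$, $x\in\R^p$. The index distributions of the two arms may differ by $\kappa$ in Kolmogorov distance. The data are $\ell$ expert pairs and a pool containing both members of $n$ further pairs, without their links. We show that the pool is worth
\begin{equation}\label{eq:m}
m=\min\Big\{\,n,\ \frac1\sigma,\ \frac1{n\kappa^2}\Big\}
\end{equation}
expert pairs, up to logarithmic factors. This holds in two senses. First, when $p\gtrsim\log n$, the minimax mean rank distance between partners on the learned index is $\min\{1,\sigma+p/(\ell+m)\}$. Second, new sets of $N\le p$ pairs, with $N\sigma$ small, can be matched almost perfectly once $\ell+m$ is well above $p$. When $\ell+m$ is well below $p$, no procedure can reliably tell a unit's partner from a single decoy.

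The three terms of \eqref{eq:m} describe three regimes. In a small pool, the links add almost nothing to the minimax rate. The value then levels off at one expert pair per caliper. Finally it \emph{falls}. If nothing is assumed beyond the caliper, then $m\asymp\min\{n,1/(n\sigma^2)\}$, and a pool of $1/\sigma^2$ pairs is worth no more than a handful of expert pairs in the worst case. This decline applies to every algorithm.

The positive results come from an inequality that needs no caliper and no condition on the distribution of a pair. Simultaneously for all $\beta$, it bounds the matching error by a balance statistic of the two unpaired lists. It therefore applies to weights found by any method, including weights tuned on those same lists. Minimizing the statistic attains the rates above, although we only know how to do so in time exponential in $p$.

Section \ref{sec:mot} gives two motivating examples and Section \ref{sec:rel} reviews earlier work. Section \ref{sec:main} presents the algorithm, its guarantees and the lower bounds. Section \ref{sec:size} applies them to the size of the pool, and Section \ref{sec:disc} discusses limitations. All proofs are in the Appendix.

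\section{Motivating Examples}\label{sec:mot}

In the school reopening study analyzed by \citet{ZSH}, experts formed 51 pairs of counties and left 127 counties unpaired. Self-taught learning on the latter gave a modest average gain. Such a gain is hard to validate without setting expert pairs aside. The imputed pairs were selected for their small scores, so small scores are no evidence that the weights are right.

Balance offers a different kind of evidence. Consider two lists that contain the members of the same $n$ pairs, and cut a candidate index into $M$ strata. A pair that stays within one stratum adds one unit to each arm there and creates no imbalance. If $L$ pairs are split, sampling noise alone should make the squared imbalances sum to order $L$. An analyst with $p$ adjustable weights can cancel this noise in about $p$ strata, but not in many more. Heuristically, then, good balance on many more than $p$ strata means that few true pairs are split.

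The same example suggests why a large pool can hurt. If treated units sit slightly higher than their partners, the correct index shows an imbalance of order $n\kappa$ at a stratum boundary. The noise that exposes a wrong index grows only like $\sqrt n$. For large $n$, the correct index need not look better than a wrong one. Theorems \ref{thm:cert} and \ref{thm:lower} make these two heuristics precise.

\section{Review of Related Methods}\label{sec:rel}

Distance metric learning fits a metric to labeled pairs \citep{Xing}, and matching metrics can also be learned from outcomes \citep{MALTS}. PAMA uses the rank-one score $(\beta^Tx-\beta^Ty)^2$. We keep its linear index and its greedy assignment, but apply the assignment to ranks. Our statistic is related to fine balance \citep{RRS}, which is usually imposed as a design constraint. Here balance serves as evidence about links that are not observed.

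Two lists with erased links form a \emph{broken sample} \citep{DFG,DG}. \citet{BH} showed that, under spectral conditions, the evidence of dependence in such a sample stays bounded as $n$ grows. This anticipates the plateau in \eqref{eq:m}. \citet{JWX} found the detection threshold for a known joint law, using tests that compare the histograms of the two lists; the idea that histograms reveal dependence comes from this literature. \citet{GWX} study the detection of hidden linear dependence. Shuffled linear regression has been analyzed under specified design and noise distributions \citep{HSS,PWC}. \citet{BSS} estimate a joint density from many independent broken samples, and \citet{CGKK} study supervised learning with hidden correspondences.

Paired and unpaired data have also been combined in other ways. \citet{Nakada} analyze contrastive learning with imputed pairs in a spiked covariance model. \citet{TL} and \citet{BC} quantify the gain from unpaired observations in canonical correlation analysis and in linear regression.

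In our problem there is a single pool, the joint law and both marginals are unknown, and the index is selected from the data. To our knowledge, neither a uniform balance certificate nor the declining regime in \eqref{eq:m} has been established before. The upper bound combines classical symmetrization with a small-ball estimate, in the spirit of \citet{Mendelson}. The lower bound uses a random population whose fluctuations cancel the correlation that shared pairs create between the two lists.

\section{The Proposed Balance-Certified Matching Algorithm (BCMA)}\label{sec:main}

Let $P$ be the law of a true pair $(x_c,x_t)\in\R^p\times\R^p$, consisting of a control and a treated unit. All pairs below are independent draws from $P$.

\begin{itemize}
\item The \emph{paired set} $\dot X$ consists of $\ell$ pairs with their links.
\item The \emph{pool} $\ddot X$ comes from $n$ pairs, with $n$ known. We see an unordered list of controls and an unordered list of treated units. Each unit is lost independently with probability $\eta\le1/2$. The pool is \emph{complete} if $\eta=0$, which is our main case.
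\item A \emph{task set} $\tilde X$ of size $N$ comes from $N$ fresh pairs, again without links. Both members of the first pair are present, and any of the other units may be absent.
\end{itemize}

The \emph{matching error} is the probability that the first pair is not recovered, maximized over the pattern of absences. In particular, it bounds the expected fraction of pairs missed in a complete task set.

We also measure the quality of the weights directly. Let $\mu$ be the average of the laws of $x_c$ and $x_t$, and define
\[
D_\beta(x,y)=\mu\big\{z:\ \min(\beta^Tx,\beta^Ty)\le\beta^Tz\le\max(\beta^Tx,\beta^Ty)\big\},
\qquad \cR(\beta)=\E D_\beta(x_c,x_t).
\]
The \emph{mean rank distance} $\cR(\beta)$ is the probability that a random unit falls between two partners on the index. Ties count as falling between, so $\cR(0)=1$.

\begin{condition}\label{cond}
For given $0<\sigma\le1$ and $0\le\kappa\le2\sigma$, there is a vector $\beta^*$ such that
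\begin{enumerate}
\item[(i)] $D_{\beta^*}(x_c,x_t)\le\sigma$ almost surely;
\item[(ii)] $\sup_u|P(\beta^{*T}x_c\le u)-P(\beta^{*T}x_t\le u)|\le\kappa$.
\end{enumerate}
\end{condition}

We write $\cP(\sigma,\kappa)$ for the set of such laws. Part (i) is a caliper on the rank scale. It implies part (ii) with $\kappa=2\sigma$, by \eqref{eq:cross} below, so that choice of $\kappa$ assumes nothing about balance. There are no moment, density or eigenvalue conditions.

Throughout, $m$ is given by \eqref{eq:m}, with $1/0=\infty$, and
\[
T=\ell+n+3,\qquad \tau=\log T,\qquad M=\lceil p\tau\rceil.
\]
The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

\subsection{BCMA with Paired Observations}

Given $\beta$ and a reference list of training units, let $g(z)$ be the number of reference units $z'$ with $\beta^Tz'\le\beta^Tz$. \emph{Rank matching} repeatedly pairs the remaining control $x$ and treated unit $y$ of the task set that minimize $|g(x)-g(y)|$. Let $\dot e_N(\beta)$ and $\ddot e_N(\beta)$ be its matching errors, given the training data, when the reference list is $\dot X$ and $\ddot X$, respectively.

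Each expert pair spans a closed interval on the index. Let $B(\beta)$ be the largest number of units of $\dot X$ in one of these intervals. The paired certificate is
\[
\dot U_N(\beta)=\frac{\tau}{\ell}\,\big\{N(B(\beta)+\tau)+p\big\}.
\]

\subsection{Incorporating Unpaired Observations}

For an interval $I\subseteq\R$, let $W_\beta(I)$ be the number of pool controls with index in $I$ minus the number of treated pool units with index in $I$. The worst squared imbalance over $j$ strata is
\[
V_j(\beta)=\max\Big\{\sum_{i=1}^jW_\beta(I_i)^2:\ I_1,\dots,I_j\text{ disjoint intervals}\Big\}.
\]
Intervals may be of any type, including singletons and the empty set. Let $A(\beta)$ be the largest number of pool units that share one index value, or $1$ if no unit is observed. The unpaired certificate is
\[
\ddot U_N(\beta)=\Big(1+\frac Np\Big)\frac{V_M(\beta)+M(A(\beta)+\tau)}{n}.
\]
After sorting, dynamic programming computes it in $O(Mn^2)$ steps. A certificate is set to $\infty$ if its sample size is zero.

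\begin{algorithm}[BCMA]\label{alg}
Input: $\dot X$, $\ddot X$ and the task size $N$.
\begin{enumerate}
\item Choose $\hat\beta$ to minimize $\min\{\dot U_N(\beta),\ddot U_N(\beta)\}$ over $\beta\in\R^p$.
\item Take as reference list the sample whose certificate is smaller at $\hat\beta$.
\item Return $\hat\beta$ and the rank matching of the task set.
\end{enumerate}
\end{algorithm}

The algorithm does not need to know $\sigma$, $\kappa$ or $\eta$. Both certificates depend on $\beta$ only through the ordering of the training units, so Step 1 is a search over $T^{O(p)}$ orderings.

\subsection{Finite-Sample Properties of $\hat\beta$}

The first result does not use Condition \ref{cond}.

\begin{theorem}[Balance certifies pairing]\label{thm:cert}
For every law $P$ and every $\eta\le1/2$, with probability at least $1-1/T$, simultaneously for all $\beta\in\R^p$ and $N\ge1$,
\[
\max\{\cR(\beta),\ddot e_N(\beta)\}\le C\,\ddot U_N(\beta)
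\qquad\text{and}\qquad
\max\{\cR(\beta),\dot e_N(\beta)\}\le C\,\dot U_N(\beta).
\]
\end{theorem}

The left side of the first inequality concerns true partners, while its right side is computed without seeing a single link. Evaluating the certificates at $\beta^*$ gives the rate.

\begin{theorem}\label{thm:upper}
Let $P\in\cP(\sigma,\kappa)$ and let the pool be complete. For Algorithm \ref{alg} with task size $N$, both $\E\cR(\hat\beta)$ and the matching error are at most
\[
C\tau^3\Big(N\sigma+\frac{N+p}{\ell+m}\Big).
\]
If pool units are lost with probability $\eta\le1/2$, the same holds after adding $C(1+N/p)\eta\tau$.
\end{theorem}

The proofs of these two theorems use linearity only to count orderings. They apply unchanged to any suitably measurable class of index functions that induces at most $k^{2p}$ weak orderings on any $k\ge2$ units.

\subsection{Optimality}

The lower bounds hold for complete pools, and for procedures that know $\sigma$ and $\kappa$ and have unlimited computing time.

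\begin{theorem}\label{thm:lower}
If $p\ge C\log(n+2)$, then every estimator $\tilde\beta$ based on $\dot X$ and $\ddot X$ satisfies
\[
\sup_{P\in\cP(\sigma,\kappa)}\E\cR(\tilde\beta)\ \ge\ c\min\Big\{1,\ \sigma+\frac p{\ell+m}\Big\}.
\]
\end{theorem}

Together with Theorem \ref{thm:upper} for $N=1$, this determines the minimax risk within a factor $C\tau^3$. One might hope to match well by a method that estimates no index at all. The next result shows that the requirement on $\ell+m$ remains.

\begin{theorem}\label{thm:any}
Suppose that $1+\ell+m\le cp/\log^2(2p/\sigma)$. Consider the task set consisting of one control, its partner and one independent treated unit, with the two treated units in random order. For every procedure based on $\dot X$, $\ddot X$ and this task set, there is a law in $\cP(\sigma,\kappa)$ under which it fails to select the partner with probability at least $c$.
\end{theorem}

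\section{Application to the Size of the Unpaired Pool}\label{sec:size}

Table \ref{tab} lists the regimes of \eqref{eq:m}. Under exact balance the third regime never starts. With no assumption on balance the second disappears, and the value of the pool peaks at $n\asymp1/\sigma$, or about one pair per caliper.

\begin{table}[h]
\centering
\begin{tabular}{|c|c|c|}
\hline
Pool size & Value in expert pairs & Limiting factor\\
\hline
$n\lesssim1/\sigma$ & $n$ & number of pairs\\
$1/\sigma\lesssim n\lesssim\sigma/\kappa^2$ & $1/\sigma$ & number of calipers\\
$n\gtrsim\sigma/\kappa^2$ & $1/(n\kappa^2)$ & imbalance between the arms\\
\hline
\end{tabular}
\caption{Worst-case value of a complete pool, up to logarithmic factors.}\label{tab}
\end{table}

Substituting into Theorems \ref{thm:upper} and \ref{thm:any} gives a concrete window.

\begin{corollary}
Let $\ell=0$, $\sigma=p^{-2}$ and $\kappa=2\sigma$, and let the pool be complete with $n=\lceil p^{\,b}\rceil$ for a fixed $b>0$. Let $p\to\infty$. If $1<b<3$, the matching error of BCMA tends to zero uniformly over $\cP(\sigma,\kappa)$ and $N\le p$. If $b<1$ or $b>3$, the worst-case matching error of every procedure stays bounded away from zero, already for $N=2$.
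\end{corollary}

Additional data usually cannot hurt, because they can be ignored. That argument fails here. To reduce a complete pool to a smaller complete pool one must remove both members of a pair, which requires knowing the link.

\section{Discussion}\label{sec:disc}

Under a rank caliper on a linear index, we have determined how a complete unpaired pool trades against expert pairs, up to logarithmic factors. A pool of suitable size can replace the experts entirely when the caliper is tight enough. The balance of the pool also gives a valid check on any proposed weights.

The results have three main limitations. First, the estimator is not computationally efficient for large $p$, and we have not optimized constants or logarithms. We report no numerical experiments. Second, the decline in value is a minimax statement. The least favorable populations change with $n$, and a correct parametric model may avoid the decline. Third, the rates are sharp only for complete pools and a single index. Theorem \ref{thm:upper} tolerates a small fraction of randomly lost units. It does not cover a pool in which most units have no partner, such as one with very unequal arms, and we make no quantitative claim about the county study.

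\appendix
\section{Collection of Technical Proofs}

A \emph{$j$-stratification} is a partition of $\R$ into at most $j$ intervals. For a given $\beta$, it \emph{splits} a pair if the two index values lie in different intervals. We write $\Ent$ for entropy and $\MI$ for mutual information. Besides standard information inequalities, we use the following facts.

\begin{enumerate}
\item[(F1)] Linear indices induce at most $k^{2p}$ weak orderings on $k\ge2$ points. Indeed, $h=\binom k2$ linear forms on $\R^p$ have at most $\sum_{i\le p}2^i\binom hi\le(2h+1)^p$ sign vectors.

\item[(F2)] (Relative deviations; \citealp[Theorem 5.1]{BBL}.) Suppose a class of events has at most $S$ traces on any $2k$ points. Let $\hat P$ be the empirical law of $k$ independent draws from $P$, and put $h=\log(8S/\delta)$. With probability at least $1-\delta$, every event $E$ in the class satisfies
\[
|\hat P(E)-P(E)|\le C\big(\sqrt{P(E)h/k}+h/k\big).
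\]
In particular, each of $P(E)$ and $\hat P(E)$ is at most twice the other plus $Ch/k$.

\item[(F3)] (Small balls; \citealp[Corollary 2.4]{RV}.) If $\xi$ has independent uniform $\pm1$ entries, then for every nonzero matrix $\Gamma$ and every vector $y$,
\[
\P\big(\|\Gamma\xi-y\|_2<\tfrac12\|\Gamma\|_F\big)\le2\exp\big(-c\|\Gamma\|_F^2/\|\Gamma\|_{\rm op}^2\big).
\]

\item[(F4)] The total variation distance between $\mathrm{Bin}(n,q)$ and $\Poi(nq)$ is at most $q$ \citep{BarbourHall}. For $\lambda\ge1$, $|\Ent(\Poi(\lambda))-\frac12\log(2\pi e\lambda)|\le C/\lambda$ \citep{ALY}.

\item[(F5)] Adding an independent random vector to a centered Gaussian vector cannot increase the probability of a symmetric convex set \citep{Anderson}.
\end{enumerate}

\subsection{Lemmas}

Call a pool pair \emph{intact} if neither of its members is lost.

\begin{lemma}\label{lem:split}
Let $n\ge1$. With probability at least $1-1/(2T)$, for all $\beta$ and all integers $k\ge1$, every $kM$-stratification splits at most $Ck\{V_M(\beta)+MA(\beta)\}$ intact pool pairs.
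\end{lemma}

\begin{proof}
Draw $2n$ pairs together with their loss indicators, and condition on them. The pool can be generated by selecting a uniform subset of $n$ of these pairs. We instead select each pair independently with probability $1/2$. Exactly $n$ pairs are then selected with probability at least $1/(2n+1)$, so it suffices to multiply the final failure probability by $2n+1$.

Fix $k$ and a weak ordering of the $4n$ units. Among all $kM$-stratifications, fix one that splits the largest number $L$ of intact pairs in the double sample. This choice does not depend on the selection, and it is enough to bound $L$. Put $R=C_0kM$, where $C_0$ is a large absolute integer. If $L\le R$ there is nothing to prove, since $A\ge1$. Otherwise put $b=L/R$. Call a tie class \emph{heavy} if it contains more than $b$ members of the $L$ split pairs. There are at most $2R$ heavy classes.

\emph{Case 1: at least $L/2$ split pairs have a member in a heavy class.} By Hoeffding's inequality, at least $L/8$ of them are selected, except with probability $e^{-L/16}\le e^{-R/16}$. Some heavy class then contains at least $L/(16R)$ pool units. Hence $L\le16C_0kMA$.

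\emph{Case 2: at least $L/2$ split pairs have no member in a heavy class.} Call these pairs \emph{usable}. Within each stratum, scan the tie classes from left to right, and close a cell as soon as it holds at least $b$ members of usable pairs. This refines the stratification into at most $kM+2L/b\le3R$ cells, each holding at most $2b$ such members.

The two members of a usable pair lie in different cells. Let $\Gamma$ be the matrix with one column per usable pair, equal to $+1$ at the cell of its control and $-1$ at the cell of its treated unit. Then $\Gamma\Gamma^T$ is the Laplacian of a multigraph of maximum degree at most $2b$, so
\[
\|\Gamma\|_F^2\ge L,\qquad \|\Gamma\|_{\rm op}^2\le4b.
\]
Condition on the selection of all other pairs. The vector of cell imbalances is then $y+\Gamma\xi/2$, with $y$ fixed and $\xi$ a vector of independent signs. By (F3), its squared norm is at least $L/16$, except with probability $2e^{-cR/4}$. Dividing the cells into $3C_0k$ groups of at most $M$ shows that this squared norm is at most $3C_0kV_M$. Hence $L\le48C_0kV_M$.

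By (F1), the total failure probability is at most
\[
(2n+1)(4n)^{2p}\sum_{k\ge1}2e^{-cC_0kM}.
\]
Since $M\ge p\tau$, this is at most $1/(2T)$ when $C_0$ is large enough.
\end{proof}

The next lemma converts bounds on splitting into bounds on matching error.

\begin{lemma}\label{lem:rank}
Fix $\beta$ and a reference list of at most $2n'$ units, $1\le n'\le T$, of which at most $A_0$ share an index value. Let $\alpha\ge(A_0+\tau)/n'$ and $\gamma\ge p\tau/n'$. Suppose that, for an absolute constant $C_0$ and all $j\ge1$:
\begin{enumerate}
\item[(a)] every $j$-stratification splits a fresh pair with probability at most $C_0(\alpha j+\gamma)$;
\item[(b)] every union of $j$ index intervals that contains $y$ reference units has $\mu$-mass at most $C_0\{y+(j+p)\tau\}/n'$.
\end{enumerate}
Then $\cR(\beta)$ and the error of rank matching on task sets of size $N$ are at most $C(N\alpha\tau+\gamma)$.
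\end{lemma}

\begin{proof}
We may assume $N\le n'$, since otherwise $N\alpha\ge1$. Let $\nu$ be the law of $g(z)$ for $z\sim\mu$. For a fresh pair, put
\[
\Delta=|g(x_c)-g(x_t)|,\qquad I^*=[g(x_c)-2\Delta,\ g(x_c)+2\Delta]\cap\{0,\dots,2n'\}.
\]
If no other task unit has its rank in $I^*$, each partner is strictly closer to the other than to any competitor, and rank matching pairs them. Also $D_\beta(x_c,x_t)\le\nu(I^*)$. Both quantities in the lemma are therefore at most $\E\min\{1,2N\nu(I^*)\}$.

For an interval $I$ of ranks, let $|I|$ be the difference of its endpoints. Its preimage is an index interval containing at most $|I|+A_0$ reference units. Call $I$ \emph{crowded} if
\[
\nu(I)>2C_0(|I|+A_0+\tau)/n'.
\]
By (b), the total mass $q$ of a family of disjoint crowded intervals satisfies $q\le q/2+C_0p\tau/n'$, so $q\le2C_0\gamma$. A finite family of intervals has two subfamilies, each pairwise disjoint, that together cover its union. Hence the union of all crowded intervals has $\nu$-mass at most $4C_0\gamma$, and it contains $g(x_c)$ with probability at most $8C_0\gamma$. Outside this event $I^*$ is not crowded. Thus
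\[
\E\min\{1,2N\nu(I^*)\}\le C\big(\gamma+N\alpha+\E\min\{1,N\Delta/n'\}\big).
\]
If $\Delta\ge r$, the pair is split by the stratification given by $\lfloor g/r\rfloor$. For $r\le n'$, assumption (a) gives $\P(\Delta\ge r)\le C(\alpha n'/r+\gamma)$. Therefore
\[
\E\min\{1,N\Delta/n'\}\le\frac N{n'}\sum_{r=1}^{\lceil n'/N\rceil}\P(\Delta\ge r)\le C(N\alpha\tau+\gamma).\qedhere
\]
\end{proof}

For the lower bounds, pairs will lie along the edges of a path, and the pool will reveal only the counts at its vertices. For $z\in\R^k$, define
\[
Fz=(z_1,\ z_1+z_2,\ z_2+z_3,\ \dots,\ z_{k-1}+z_k).
\]
The map $F$ is a bijection of $\mathbb Z^k$, with determinant $1$ and operator norm at most $2$. Call a law on $\mathbb Z^k$ \emph{neutral} if its coordinates are independent and all but the first are identically distributed. Neighboring vertex counts are correlated because they share an edge. Part (b) of the next lemma shows that random edge intensities can almost cancel this correlation.

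\begin{lemma}\label{lem:cancel}
Given $\Lambda\in(0,\infty)^k$, let $Z_e\sim\Poi(\Lambda_e)$, $e=1,\dots,k$, be independent. Let $\lambda>0$.
\begin{enumerate}
\item[(a)] If $\Lambda_e=\lambda$ for all $e$, there is a neutral law $\mathcal Q$ with $\KL(FZ\,\|\,\mathcal Q)\le Ck$.
\item[(b)] If $2\sqrt\lambda\le a\le\lambda/4$, there are a random vector $\Lambda$ with $\max_e|\Lambda_e-\lambda|\le2a$ and a neutral law $\mathcal Q$ such that the unconditional law of $FZ$ satisfies $\KL(FZ\,\|\,\mathcal Q)\le Ck\lambda/a^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $\mathcal Q$ be the product of the marginals of $FZ$. Since $\Ent(FZ)=\Ent(Z)$, the divergence equals $(k-1)\{\Ent(\Poi(2\lambda))-\Ent(\Poi(\lambda))\}$. The expression in braces is bounded for $\lambda\le1$, and by (F4) also for $\lambda\ge1$.

(b) The assumptions imply $\lambda\ge64$ and $1/\lambda\le\lambda/a^2$. Let $S$ be a random walk from $0$ with $\mathcal N(0,8\lambda)$ steps, and put $G_e=\lambda+(-1)^eS_e$. The coordinates of $FG$ are independent Gaussians with variance $8\lambda$ and means $\lambda,2\lambda,\dots,2\lambda$. We construct $\Lambda$ so that $Z$ resembles $G$.

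\emph{Construction.} We have $\mathrm{Cov}(G)=8\lambda F^{-1}F^{-T}\succeq2\lambda I$. So $G$ has the law of $\Theta+\mathcal N(0,2\lambda I)$, where $\Theta$ is an independent Gaussian vector with all means equal to $\lambda$. Let $E$ be the event $\max_e|\Theta_e-\lambda|\le a$. By (F5),
\begin{equation}\label{eq:tube}
\P(E)\ge\P\big(\max_e|S_e|\le a\big)\ge\exp(-\pi^2k\lambda/a^2).
\end{equation}
For the last inequality, embed $S$ in a Brownian motion $\mathsf B$, and stop the martingale $e^{\pi^2t/(8a^2)}\cos(\pi\mathsf B_t/(2a))$ at the earlier of time $8\lambda k$ and the exit from $(-a,a)$.

Now draw $\Theta$ conditionally on $E$. Given $\Theta$, draw independent $\zeta_e\sim\mathcal N(0,2\lambda-\Theta_e)$, each conditioned on $|\zeta_e|\le a$, and set $\Lambda=\Theta+\zeta$.

\emph{Comparison with $G$.} Let $Y$ be uniform on $[-\frac12,\frac12]^k$ and independent of everything else. Suppose we dropped both conditionings and, on $E$, replaced $Z_e+Y_e$ by a $\mathcal N(\Lambda_e,\Theta_e)$ variable. Given $\Theta$, the output would be $\mathcal N(\Theta,2\lambda I)$. Using the same conditional law off $E$, the output would have the law of $G$. The chain rule and data processing therefore bound $\KL(Z+Y\,\|\,G)$ by the sum of three costs.

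Conditioning on $E$ costs at most $\pi^2k\lambda/a^2$, by \eqref{eq:tube}. By Chebyshev's inequality, conditioning each $\zeta_e$ costs at most $-\log(1-2\lambda/a^2)\le4\lambda/a^2$. Given $\Theta$ and $\zeta$, the replacement in coordinate $e$ costs
\begin{align*}
\tfrac12\log(2\pi\Theta_e)+\frac{\Lambda_e+1/12}{2\Theta_e}-\Ent(\Poi(\Lambda_e))
&\le\frac12\Big(\frac{\Lambda_e}{\Theta_e}-1-\log\frac{\Lambda_e}{\Theta_e}\Big)+\frac C\lambda\\
&\le\frac{C\zeta_e^2}{\lambda^2}+\frac C\lambda ,
\end{align*}
by (F4) and $\Lambda_e/\Theta_e\in[2/3,4/3]$. Since $\E\zeta_e^2\le2\lambda$, we obtain $\KL(Z+Y\,\|\,G)\le Ck\lambda/a^2$.

\emph{Return to the integers.} Let $\varphi$ be the density of $FG$, and let $\mathcal Q=\varphi/\vartheta$ on $\mathbb Z^k$, where $\vartheta$ is the normalizing constant. This law is neutral, and Poisson summation gives $\log\vartheta\le Ck/\lambda$. The differential entropy of $Z+Y$ equals $\Ent(Z)$. Because $\log\varphi$ is concave, $\E Y=0$ and $\det F=1$,
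\begin{align*}
\KL(FZ\,\|\,\mathcal Q)&=-\Ent(Z)-\E\log\varphi(FZ)+\log\vartheta\\
&\le-\Ent(Z)-\E\log\varphi(F(Z+Y))+\log\vartheta
=\KL(Z+Y\,\|\,G)+\log\vartheta.\qedhere
\end{align*}
\end{proof}

\paragraph{A family of difficult populations.}
Fix integers $Q,J\ge1$ and a number $0<\varepsilon\le1/10$. Let $r\in\{1,2,4,\dots\}$ be the smallest power of two for which
\[
s:=\frac{\varepsilon}{2QJr}\le\frac\sigma6,
\]
and put $H=Jr$. If $r\ge2$, then $s>\sigma/12$.

We first describe the true index values. There are $Q$ \emph{blocks} $[o_b,o_b+H]$, where $o_b=10Hb$ and $0\le b<Q$. Relative to $o_b$, a block has
\begin{itemize}
\item control cells $(i-1,i)$, for $1\le i\le H$;
\item treated cells $(i-\frac12,i+\frac12)\cap(0,H)$, for $0\le i\le H$.
\end{itemize}
Join control cell $i$ to treated cells $i-1$ and $i$. Each block becomes a path with $2H$ edges, and there are $\varepsilon/s$ edges in all.

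Edge $e$ has probability $w_e\in[s/2,3s/2]$. A pair on that edge has independent index values, uniform on its two cells. The remaining probability, which is at least $0.85$, goes to \emph{background} pairs. Their two members are identical, with index uniform on the union of the $2Q$ intervals $o_b\pm[2H,3H]$.

The interval between two partners on an edge meets at most two cells of each arm, so its $\mu$-mass is at most $6s\le\sigma$. If every $w_e$ equals $s$, both arms have density $2s$ on each block and are exactly balanced. At any point, at most three edges contribute to the difference of the two distribution functions. Condition \ref{cond} therefore holds provided that
\begin{equation}\label{eq:ks}
3\max_e|w_e-s|\le\kappa.
\end{equation}

We next describe the covariates. A treated or background unit with index $u$ has covariate vector $u\mathbf e_1$. The other controls belong to $QJ$ \emph{clusters}. Such a control displays a \emph{name} $(h,v)$, where $h$ is its cluster and $0\le v<r$, and its position $t\in(0,1)$ within its cell. A hidden random bijection $\omega$ assigns names to control cells. We use two designs.

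\emph{Design I.} Arrange the clusters in $J$ groups of $Q$. Independently for each group $j$, assign its clusters to the blocks by a uniform bijection, and let $\theta_h$ be the block of cluster $h$. The name $(h,v)$ goes to cell $(j-1)r+v+1$ of that block. The covariate vector is
\[
\{(j-1)r+v+t\}\mathbf e_1+\mathbf f_h,
\]
where the $\mathbf f_h$ are further distinct coordinate vectors. The index is linear, with $\beta^*=\mathbf e_1+\sum_ho_{\theta_h}\mathbf f_h$. This design needs $p\ge QJ+1$.

\emph{Design II.} Here $Q=1$. Let $\pi$ be a uniform permutation of $\{1,\dots,J\}$, and let $\xi_h$ be independent uniform strings of $\log_2r$ bits. Put $\theta_h=(\pi(h),\xi_h)$. The name $(h,v)$ goes to cell $(\pi(h)-1)r+(v\oplus\xi_h)+1$, where $\oplus$ is bitwise addition modulo two. The first covariate is $t$. Each cluster has $1+\log_2r$ coordinates of its own, which hold a $1$ and the binary digits of $v$ for its members and vanish for all other units. The integer $v\oplus\xi_h$ is affine in these digits, so the index is again linear. This design needs $p\ge J(1+\log_2r)+1$.

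Let $\Omega$ be the number of cells to which a given name can be assigned. Thus $\Omega=Q$ in Design I and $\Omega=H$ in Design II.

The pool can be simulated, without knowing $\omega$ or $w$, from the number of controls with each name and the number of treated units in each cell. In the \emph{Poisson experiment}, we compute these counts from independent $\Poi(nw_e)$ edge counts instead of multinomial ones. The expert pairs are unchanged. By (F4), applied to the total edge count, the two experiments are within total variation $3\varepsilon/2$ for every $(\omega,w)$.

\begin{lemma}\label{lem:info}
There is an absolute constant $C_1$ with the following property. In either design, $w$ can be chosen at random, independently of $\omega$, so that $P\in\cP(\sigma,\kappa)$ always and the training data $\mathcal D$ of the Poisson experiment satisfy
\[
\sum_h\MI(\theta_h;\mathcal D)\le C_1\big\{QJ+\varepsilon(\ell+m)\log(2\Omega)+(Q-1)\log(n+2)\big\}.
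\]
\end{lemma}

\begin{proof}
Since $\log(k^k/k!)\le k$, both designs have $\sum_h\Ent(\theta_h)\le\Ent(\omega)+QJ$. Subadditivity of conditional entropy then gives $\sum_h\MI(\theta_h;\mathcal D)\le\MI(\omega;\mathcal D)+QJ$. The expert pairs and the pool are independent given $(\omega,w)$, so
\[
\MI(\omega;\mathcal D)\le\ell\,\MI(\omega,w;\text{one pair})+\MI(\omega;\text{pool counts}).
\]

\emph{Expert pairs.} Apart from uninformative positions, a pair is either a background pair or one of at most $\Omega\varepsilon/s$ couples consisting of a name and a treated cell. Compare its law with the law that gives mass $1-\varepsilon$ to the background and spreads the rest uniformly over these couples. This gives
\[
\MI(\omega,w;\text{one pair})\le\tfrac32\varepsilon\log(\tfrac32\Omega)-\log(1-\varepsilon)\le C\varepsilon\log(2\Omega).
\]

\emph{The pool, with its links revealed.} Take $w_e=s$ for all $e$, and put $\lambda=ns$. Compare the counts of all the couples with independent $\Poi(\lambda/\Omega)$ variables. This gives
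\begin{equation}\label{eq:pool1}
\MI(\omega;\text{pool counts})\le n\varepsilon(1+\log\Omega).
\end{equation}
This settles the case $m=n$, including $n=0$. From now on let $n\ge1$.

\emph{The pool, without its links.} Set aside the last treated cell of each block. The sum of these $Q$ counts is determined by the other counts, and each has mean at most $n$. They therefore add at most $C(Q-1)\log(n+2)$ to the information.

The other counts of a block form the vector $FZ$, where $Z$ is its vector of $2H$ edge counts. A product of $Q$ copies of one neutral law is unchanged by any permutation of the control cells. It is therefore the same law on the observed counts for every $\omega$, and the divergence from it bounds the information about $\omega$. With $w_e=s$, Lemma \ref{lem:cancel}(a) gives
\begin{equation}\label{eq:pool2}
\MI(\omega;\text{pool counts})\le C\varepsilon/s+C(Q-1)\log(n+2).
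\end{equation}
If $r=1$, then $\varepsilon/s=2QJ$ and we are done. If $r\ge2$, then $\varepsilon/s\le12\varepsilon/\sigma$, which settles the case $m=1/\sigma$.

It remains to treat $r\ge2$ and $m=1/(n\kappa^2)$. Put $a=n\kappa/96$. Then $a\le\lambda/4$, because $\kappa\le2\sigma\le24s$, and
\[
\frac\varepsilon s\cdot\frac{\lambda}{a^2}=96^2\,\varepsilon m.
\]
If $a^2<4\lambda$, it follows that $\varepsilon/s\le C\varepsilon m$, and \eqref{eq:pool2} suffices. Otherwise set $w=\Lambda/n$, with $\Lambda$ drawn independently in each block as in Lemma \ref{lem:cancel}(b). Then $|w_e-s|\le2a/n\le s/2$, and \eqref{eq:ks} holds. That lemma replaces the first term of \eqref{eq:pool2} by $C(\varepsilon/s)\lambda/a^2\le C\varepsilon m$.
\end{proof}

\subsection{Theorems}

\begin{proof}[Proof of Theorem \ref{thm:cert}]
For each $j\ge1$, consider the following events for a pair, with $\beta$ ranging over $\R^p$:
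\begin{itemize}
\item the pair is intact and is split by a given $j$-stratification;
\item its control is observed and has its index in a given union of $j$ intervals;
\item its treated unit is observed and has its index in a given union of $j$ intervals.
\end{itemize}
By (F1), the logarithm of the number of traces on at most $2T$ pairs is at most $C(j+p)\tau$. Apply (F2) to each nonempty sample with $\delta=2^{-j}/(4T)$, and intersect with the event of Lemma \ref{lem:split}. The resulting event has probability at least $1-1/T$. Losses are independent of the covariates and $(1-\eta)^2\ge1/4$, so they change only constants. On this event, assumption (b) of Lemma \ref{lem:rank} holds for both samples and all $\beta$.

For the pool, put $U=\{V_M+M(A+\tau)\}/n$. By Lemma \ref{lem:split} and (F2), a $j$-stratification splits a fresh pair with probability at most
\[
\frac Cn\big\{\lceil j/M\rceil(V_M+MA)+(j+p)\tau\big\}\le C(1+j/M)U.
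\]
So Lemma \ref{lem:rank} applies with $n'=n$, $A_0=A$, $\alpha=U/M$ and $\gamma=U$. Since $M\ge p\tau$, we have $N\alpha\tau+\gamma\le\ddot U_N(\beta)$.

For the paired set, at most $B$ pairs cross any cut point. Indeed, the crossing pair with the lowest lower member spans the lower members of all the crossing pairs. Hence a $j$-stratification splits at most $jB$ expert pairs, and it splits a fresh pair with probability at most $C\{jB+(j+p)\tau\}/\ell$. Every tie class also has at most $B$ units. So Lemma \ref{lem:rank} applies with $n'=\ell$, $A_0=B$, $\alpha=(B+\tau)/\ell$ and $\gamma=p\tau/\ell$. Here $N\alpha\tau+\gamma=\dot U_N(\beta)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
We bound the certificates at $\beta^*$, and write $\mu$ also for the law of this index. Let $K$ be a lower half-line, open or closed. If exactly one member of a pair has its index in $K$, then almost surely that index lies in
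\[
\{u\in K:\ \mu([u,\infty)\cap K)\le\sigma\}.
\]
This set is a nested union of intervals of mass at most $\sigma$, so it too has mass at most $\sigma$. Since $\mu$ averages the two arms,
\begin{equation}\label{eq:cross}
\P(\text{exactly one member has its index in }K)\le2\sigma.
\end{equation}

For the fixed vector $\beta^*$, the events used below are indexed by a single interval and have polynomially many traces. So (F2) applies to all of them with $h\le C\tau$, with probability at least $1-1/T$. Every atom of the index, and every interval spanned by a pair, has mass at most $\sigma$. Hence
\[
A(\beta^*)\le C(n\sigma+\tau),\qquad B(\beta^*)\le C(\ell\sigma+\tau).
\]

A pool pair contributes $0$, $1$ or $-1$ to $W_{\beta^*}(I)$. A nonzero contribution requires either that exactly one index lies in $I$, or that both do and exactly one member is lost. By \eqref{eq:cross}, this has probability at most $4\sigma+2\eta\mu(I)$. Moreover $|\E W_{\beta^*}(I)|\le2n\kappa$. Applying (F2) to the contributions $1$ and $-1$ separately gives, for all intervals $I$,
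\[
W_{\beta^*}(I)^2\le C\big\{n^2\kappa^2+n\tau(\sigma+\eta\mu(I))+\tau^2\big\}.
\]
Sum this over $M\le2p\tau$ disjoint intervals. We obtain
\begin{align*}
\ddot U_N(\beta^*)&\le C(N+p)\tau\Big(\frac{\tau^2}n+\sigma\tau+n\kappa^2\Big)+C\Big(1+\frac Np\Big)\eta\tau,\\
\dot U_N(\beta^*)&\le C\tau^2\Big(N\sigma+\frac{N+p}\ell\Big).
\end{align*}
The first term in the first bound is at most $C\tau^3(N+p)/m$, and $\min\{1/\ell,1/m\}\le2/(\ell+m)$. The certificate chosen by Algorithm \ref{alg} is no larger than either bound, so Theorem \ref{thm:cert} gives the claim outside an event of probability $2/T$. Both losses are at most one, and $2/T$ is absorbed in the stated bound.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
For the term $\sigma$, divide a segment of the first axis into $k=\lceil1/\sigma\rceil$ equal cells. Choose a uniform cell, and draw the two partners independently and uniformly from it. This law belongs to $\cP(\sigma,0)$, and every $\beta$ has $\cR(\beta)\ge1/(3k)\ge\sigma/6$.

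For the other term, use Design I with an absolute integer $Q$ such that $\log Q\ge6C_1+2$, and with
\[
J=\Big\lfloor\frac{p-1}Q\Big\rfloor,\qquad
\varepsilon=\min\Big\{\frac1{10},\ \frac{QJ}{(\ell+m)\log(2Q)}\Big\}.
\]
The assumption on $p$ ensures that $J\ge\log(n+2)$ and $QJ\ge p/2$. By Lemma \ref{lem:info}, the average of $\MI(\theta_h;\mathcal D)$ over the clusters is at most $3C_1$. Each $\theta_h$ is uniform on $Q$ values. By Fano's inequality, any decoder in the Poisson experiment misplaces an expected fraction of at least
\[
1-\frac{3C_1+\log2}{\log Q}\ge\frac12
\]
of the clusters. In the original experiment this fraction is at least $1/2-3\varepsilon/2\ge1/3$.

Now let $\tilde\beta$ be any estimator. If $\tilde\beta_1\ne0$, rescale so that $\tilde\beta_1=1$, which does not change $\cR$. Decode $\theta_h$ as the block $b$ for which $o_b$ is nearest to $\tilde\beta^T\mathbf f_h$. If this is wrong, then $|\tilde\beta^T\mathbf f_h-o_{\theta_h}|\ge5H$. Every pair from cluster $h$ then spans a whole background interval, which has mass at least $1/(4Q)$. Each cluster has probability at least $rs=\varepsilon/(2QJ)$. Therefore
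\[
\cR(\tilde\beta)\ge\frac{\varepsilon}{8Q}\times(\text{fraction of misplaced clusters}).
\]
If $\tilde\beta_1=0$, all background units are tied, so $\cR(\tilde\beta)\ge0.85^2$ and the same inequality holds for any decoding. The Bayes risk is thus at least $\varepsilon/(24Q)\ge c\min\{1,p/(\ell+m)\}$. Taking the larger of the two lower bounds completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:any}]
Use Design II with
\[
K_0=e^{4C_1+2},\qquad \varepsilon=\frac1{24K_0},\qquad J=\Big\lfloor\frac{p-1}{\log_2(2/\sigma)}\Big\rfloor.
\]
The hypothesis, with $c$ small enough, gives $J\ge1$ and $(\ell+m)\log(2p/\sigma)\le J$. Minimality of $r$ gives $r\le1/\sigma$. Hence the design fits in $\R^p$, and $\Omega=H\le p/\sigma$. By Lemma \ref{lem:info}, the average of $\MI(\theta_h;\mathcal D)$ over the clusters is at most $2C_1$.

Consider first an idealized task. Draw a uniform name, and let $i$ be the control cell that $\omega$ assigns to it. The partner is uniform on treated cell $i$. The decoy is uniform on treated cell $i'$, where $i'$ is independent and uniform on $\{1,\dots,H\}$.

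In the Poisson experiment, let $\rho$ be the posterior law of $i$ given $\mathcal D$ and the name. For each name, $i$ is uniform and is a function of the corresponding $\theta_h$. Hence $\E\sum_i\rho_i\log(H\rho_i)\le2C_1$. The negative terms of this sum total at most $1/e$ in absolute value. By Markov's inequality, the set $\mathcal G=\{i:H\rho_i\le K_0\}$ therefore satisfies
\[
\E\rho(\mathcal G)\ge1-\frac{2C_1+1}{\log K_0}=\frac12 .
\]
For $i,i'\in\mathcal G$ we have $\min(\rho_i,\rho_{i'})\ge H\rho_i\rho_{i'}/K_0$. The smallest possible error in the idealized task is thus
\[
\E\,\frac1{2H}\sum_{i,i'}\min(\rho_i,\rho_{i'})\ \ge\ \frac{\E\rho(\mathcal G)^2}{2K_0}\ \ge\ \frac1{8K_0}.
\]
With training data from the original experiment, it is at least $1/(8K_0)-3\varepsilon/2=1/(16K_0)$.

Finally, given $(\omega,w)$, the real task uses each of the $H^2$ edge combinations of the idealized task with probability at least $(s/2)^2=\varepsilon^2/(16H^2)$. Its law therefore dominates $\varepsilon^2/16$ times the idealized law. Every procedure has Bayes error at least $\varepsilon^2/(256K_0)$, which is an absolute constant.
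\end{proof}

\end{document}
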